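\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}

\title{Classical Solutions and Closed-Loop Saddle Points for Nondegenerate Discounted Zero-Sum Stochastic Differential Games under One-Sided Uniform Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves an Evans--Krylov theorem for nonlinear zero-sum stochastic differential games in which both players act on the same Brownian motions. The games have compact action sets, $C^2$ coefficients with standard derivative bounds, dynamics that are affine in the minimizer's control, and a discount rate above an explicit threshold. We show that if the performance functional is uniformly convex in the minimizer's control, then the solutions of the upper and lower Isaacs equations are classical wherever the noise is nondegenerate. This holds in every dimension, and no concavity or affine structure is required of the maximizer. For everywhere nondegenerate noise we obtain a stationary closed-loop saddle point, pure for the minimizer and mixed for the maximizer. An example shows that convexity of the running cost in the control cannot replace convexity of the functional.

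\noindent\textbf{Keywords:} Zero-Sum Stochastic Differential Games, Controlled Diffusion, Isaacs Equations, Uniform Convexity, Closed-Loop Saddle Point
\end{abstract}

\section{Introduction}

Zero-sum stochastic differential games describe a controller who faces an adversary as well as random noise. In robust control and in finance the adversary often represents uncertain volatility. Both players then act on the diffusion coefficient, and they act on the same Brownian motions. A basic question is whether such a game has a saddle point in feedback form.

In the linear-quadratic (LQ) case, Sun, Yong and Zhang \cite{SYZ} reduced this question to a game-theoretic algebraic Riccati equation. Wang \cite{Wang} identified the cross terms $D_{l,1}^\top PD_{l,2}$, which arise from jointly controlled noise, as the main obstacle to solving that equation. Wang's nested scheme replaces it by a sequence of sign-definite equations for the minimizer, under hypotheses that make these subproblems convex. Uniform convexity of the cost functional also governs the solvability of Riccati equations in control \cite{SLY}, and uniform convexity--concavity is a sufficient condition in games \cite{Sun}. We ask what convexity on the minimizer's side alone gives when the game is nonlinear.

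The Riccati equation is then replaced by an Isaacs equation, which is fully nonlinear and neither convex nor concave in the Hessian. It has a viscosity solution \cite{FS}, but the candidate feedbacks depend on the Hessian of that solution. The verification of a saddle point therefore calls for more regularity; see \cite{PTZ}. The theorem of Evans and Krylov \cite{Evans,Krylov82} supplies this regularity when only one player controls the diffusion. For two players it fails in dimensions five and higher, even under uniform ellipticity \cite{NV,NTV}. The known positive results concern:
the plane \cite{Nirenberg};
operators with convexity conditions on their level sets \cite{CY};
the minimum of a convex and a concave operator \cite{CabreC};
certain sums of a convex and a concave operator \cite{SW,Collins};
small solutions \cite{Savin};
and partial regularity \cite{ASS,GH}.
Local results for deterministic games are in \cite{KS}. Sums of a convex and a concave operator arise when the players control separate noises at separate costs. Cross terms destroy that decomposition.

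Our approach is to decouple the players at the level of second derivatives. The Evans--Krylov theory starts from the fact that second differences of a solution, taken in a fixed direction, satisfy a one-sided elliptic inequality. This is false for games. We freeze the maximizer and allow the minimizer to steer the \emph{direction} of the second difference. Uniform convexity puts a positive price on this steering. The price is recorded by a homogeneous function of degree two, not necessarily quadratic, which satisfies an averaged form of the Riccati sign condition $R_{22}(P)\succ0$. Minimizing second differences over the direction, with a penalty built from this function, restores the missing inequality.

The paper makes three contributions. Its standing assumptions are (H1) and (H2) of Section~\ref{sec:game}: compact action sets, $C^2$ data with derivative bounds, dynamics affine in the minimizer's control, and sufficient discounting.
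\begin{itemize}
\item \textbf{Regularity.} If the performance functional is uniformly convex in the minimizer's control, the solutions of both Isaacs equations are $C^{2,\alpha}$ near every point where the noise is nondegenerate. The dimension and the cross terms are unrestricted, and the maximizer's action may enter the coefficients in any continuous way.
\item \textbf{Saddle points.} If, in addition, the noise is everywhere nondegenerate, there is a stationary closed-loop saddle point in the weak formulation. The minimizer's feedback is pure and locally H\"older continuous. The maximizer's feedback is mixed, and it is pure when the symmetric assumptions hold for the maximizer.
\item \textbf{Scope.} We verify the convexity hypothesis for three classes of games, and show that strong convexity of the running cost in the control is not a substitute.
\end{itemize}
The result is qualitative: we obtain no bound on the H\"older norm. It does not contain the undiscounted LQ theory, in which controls are unbounded and the noise may degenerate.

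Several ingredients come from earlier work. Tripling of variables is due to Ishii and Lions \cite{IL}. The passage from convexity and ellipticity to $C^{1,1}$ regularity appears in \cite{ALL}. Our homogeneous function is a Bellman function in the spirit of Burkholder \cite{Burkholder}. The final iteration follows \cite{CC,Savin}. The pure--mixed form of the saddle point goes back to static convex games \cite{BKS}. When the Hessian has a suitable matrix lower bound, a Legendre--Lewy transform can turn some nonconvex equations into concave ones, as in \cite{Yuan}. Uniform convexity of the functional does not directly provide such a matrix, and our argument does not need one.

Section~\ref{sec:prelim} formulates the game and its second variation. Section~\ref{sec:main} proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:examples} contains the examples.

\section{Preliminaries}\label{sec:prelim}

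\subsection{Notation and Standard Results}

\begin{itemize}
\item $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, ordered by $\preceq$. The Euclidean and Frobenius norms are written $|\cdot|$. The ball of radius $R$ about $x$ is $B_R(x)$, and $B_R=B_R(0)$. The constant $C$ may change from line to line.
\item $\|\cdot\|_p$ is the $L^p$ norm of a random variable. For a process $v$, we put $\|v\|^2=\E\int_0^\infty e^{-\rho t}|v_t|^2dt$, where $\rho$ is the discount rate.
\item For $0<\lambda\le\Lambda$, let $\mathcal M^-(M)=\min\{\tr(AM):\lambda I\preceq A\preceq\Lambda I\}$. An operator $F:\mathbb S^n\to\R$ is \emph{$(\lambda,\Lambda)$-elliptic} if $F(M)-F(N)\ge\mathcal M^-(M-N)$ for all $M,N$. Elliptic inequalities are meant in the viscosity sense unless marked ``a.e.''
\end{itemize}

We use four standard results.
\begin{enumerate}
\item[(F1)] \emph{Alexandrov--Jensen} \cite[Appendix]{CIL}. A $C^{1,1}$ function has a second-order expansion almost everywhere. If it has a local minimum at $z$, then every set of full measure contains points $z_k\to z$ at which its Hessian is $\succeq-o(1)I$. Consequently, a $C^{1,1}$ function satisfies a continuous elliptic inequality a.e.\ if and only if it does so in the viscosity sense.

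\item[(F2)] \emph{Weak Harnack inequality} \cite[Theorem 4.8]{CC}. There are $p_0,C>0$, depending only on $n,\lambda,\Lambda$, with the following property. If $\vartheta\ge0$ is continuous and $\mathcal M^-(D^2\vartheta)\le c$ in $B_{4\sqrt nR}$ for a constant $c\ge0$, then
\[
\Big(|B_R|^{-1}\int_{B_R}\vartheta^{p_0}\Big)^{1/p_0}\le C\Big(\inf_{B_R}\vartheta+cR^2\Big).
\]

\item[(F3)] \emph{Krylov--Safonov and Evans--Krylov} \cite[Proposition 4.10 and Theorem 6.6]{CC}. Let $G$ be $(\lambda,\Lambda)$-elliptic with $G(0)=0$, and let $w$ be continuous with $|w|\le1$ in $B_1$. If $|G(D^2w)|\le1$, then $w$ satisfies interior H\"older estimates. If $G$ is convex and $G(D^2w)=0$, then $\|w\|_{C^{2,\bar\alpha}(B_{1/2})}\le C$. All constants, including $\bar\alpha\in(0,1)$, depend only on $n,\lambda,\Lambda$.

\item[(F4)] \emph{Short-time Gaussian limit.} Let $X$ be a diffusion with Lipschitz coefficients, started at a point $x_0$ where its covariance is nondegenerate. As $t\downarrow0$, the law of $(X_t-x_0)/\sqrt t$ converges in total variation to a nondegenerate Gaussian law. This follows from the parametrix expansion \cite[Chapter 1]{Friedman} and Scheff\'e's lemma, after the coefficients are modified outside a small ball about $x_0$.
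\end{enumerate}

\subsection{Nonlinear Zero-Sum Stochastic Differential Games in an Infinite Horizon}\label{sec:game}

Let $W$ be an $r$-dimensional Brownian motion with its augmented natural filtration. Player~1, the maximizer, takes actions $a$ in a compact metric space $U_1$. Player~2, the minimizer, takes actions $u$ in a compact convex set $U_2\subset\R^{m_2}$ with nonempty interior. Let $\mathcal U_i$ be the set of progressively measurable $U_i$-valued processes. The state equation and the performance functional are
\begin{gather}
dX_t=b(X_t,a_t,u_t)\,dt+\sigma(X_t,a_t,u_t)\,dW_t,\qquad X_0=x\in\R^n,\label{eq:sde}\\
J(x;a,u)=\E\int_0^\infty e^{-\rho t}f(X_t,a_t,u_t)\,dt .\notag
\end{gather}
We make three assumptions.
\begin{enumerate}
\item[(H1)] The functions $b,\sigma,f$ and their derivatives in $(x,u)$ up to order two are continuous on $\R^n\times U_1\times\R^{m_2}$. The functions $b$ and $\sigma$ are affine in $u$. On $\R^n\times U_1\times U_2$, the first and second derivatives of $b,\sigma$ and the second derivatives of $f$ are bounded.
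\item[(H2)] $\rho>4\max\{\gamma,0\}$, where $\gamma$ is the supremum of $\xi^\top b_x\xi+4|\sigma_x\xi|^2$ over $|\xi|=1$ and $(x,a,u)\in\R^n\times U_1\times U_2$.
\item[(H3)] There is $\eps>0$ such that $u\mapsto J(x;a,u)-\eps\|u\|^2$ is convex on $\mathcal U_2$ for every $x\in\R^n$ and $a\in\mathcal U_1$.
\end{enumerate}
Here $\sigma_x\xi$ and $\sigma_uv$ are the $n\times r$ matrices of directional derivatives. Condition (H2) is a stability assumption, and it allows every $\rho>0$ when $\gamma\le0$. Condition (H3) is the \emph{one-sided uniform convexity} of the title. The noise is nondegenerate on the open set
\[
\mathcal O=\{x:\ \sigma\sigma^\top(x,a,u)\succ0\ \text{ for all }(a,u)\in U_1\times U_2\}.
\]

Fix $\kappa$ with $\max\{\gamma,0\}<\kappa<\rho/4$. Suppose that $d\eta=(b_x\eta+g)\,dt+(\sigma_x\eta+G)\,dW$. We call $g$ and $G$ the \emph{sources} of this equation. It\^o's formula and Young's inequality give
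\begin{equation}\label{eq:moment}
d|\eta|^p\le\big[p\kappa|\eta|^p+C(|g|^p+|G|^p)\big]dt+d(\text{local martingale}),\qquad 2\le p\le8 .
\end{equation}
After $b_x$ and $\sigma_x$ are averaged along segments, this also applies to $X$, with bounded sources. It applies with zero sources to the difference of two solutions driven by the same controls. Hence $J$ has quadratic growth and is locally Lipschitz in $x$, uniformly in the controls. If $\mathcal L^{a,u}$ denotes the generator of \eqref{eq:sde} and $C_0$ is large, then
\begin{equation}\label{eq:chi}
\chi(x)=C_0+|x|^4\quad\text{satisfies}\quad\mathcal L^{a,u}\chi\le\rho\chi\quad\text{for all }(a,u).
\end{equation}

The Hamiltonian is
\[
\mathbb H(x,p,M;a,u)=\tfrac12\tr(\sigma^\top M\sigma)+b\cdot p+f .
\]
Put $H^+=\min_u\max_a\mathbb H$ and $H^-=\max_a\min_u\mathbb H$. The upper and lower Isaacs equations are
\begin{equation}\label{eq:isaacs}
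\rho V=H^{\pm}(x,DV,D^2V)\quad\text{in }\R^n .
\end{equation}
Each has a unique continuous viscosity solution $V^\pm$ of at most quadratic growth. Indeed, subtracting a small multiple of $\chi$ from a subsolution reduces comparison to the case of a ball \cite[Theorem 3.3 and Example 3.6]{CIL}. Perron's method then applies with the barriers $\pm C(C_0+|x|^2)$.

Let $\mathcal R(x,M;a,u)$ be the Hessian of $\mathbb H$ in $u$:
\[
v^\top\mathcal R(x,M;a,u)v=v^\top f_{uu}v+\tr\big((\sigma_uv)^\top M(\sigma_uv)\big).
\]
For LQ data and $M=2P$, this matrix is twice $R_{22}(P)=R_{22}+\sum_lD_{l,2}^\top PD_{l,2}$.

\begin{definition}
A \emph{play from $x$} consists of a filtered probability space, a continuous adapted process $X$ with $X_0=x$, and progressively measurable processes $\mu$ and $u$. Here $\mu_t$ is a probability measure on $U_1$ and $u_t\in U_2$. We require
\[
\varphi(X_t)-\int_0^t\!\int_{U_1}\mathcal L^{a,u_s}\varphi(X_s)\,\mu_s(da)\,ds
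\]
to be a local martingale for every $\varphi\in C^2(\R^n)$. The \emph{cost} of the play is $\E\int_0^\infty\!\int_{U_1}e^{-\rho t}f(X_t,a,u_t)\,\mu_t(da)\,dt$.
\end{definition}

Weak solutions of \eqref{eq:sde} are plays in which every $\mu_t$ is a point mass.

\begin{definition}\label{def:saddle}
Let $\Theta_1$ be a Borel map from $\R^n$ to the probability measures on $U_1$, and let $\Theta_2:\R^n\to U_2$ be Borel. The pair is a \emph{closed-loop saddle point with value $V$} if, for every $x$:
\begin{itemize}
\item every play from $x$ with $u_t=\Theta_2(X_t)$ has cost at most $V(x)$;
\item every play from $x$ with $\mu_t=\Theta_1(X_t)$ has cost at least $V(x)$;
\item some play from $x$ uses both feedbacks.
\end{itemize}
We call $\Theta_1$ \emph{pure} if its values are point masses.
\end{definition}

\subsection{The Second Variation with the Maximizer Frozen}

Let $\pi=(a,u,v)$, where $a\in\mathcal U_1$, $u\in\mathcal U_2$, and $v$ is a bounded progressively measurable $\R^{m_2}$-valued process. Write $g''[\xi,v]$ for the second derivative of a coefficient $g$ in the direction $(\xi,v)$ of the variables $(x,u)$. Along $(X_t,a_t,u_t)$, solve
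\begin{equation}\label{eq:var}
\begin{aligned}
d\xi_t&=(b_x\xi_t+b_uv_t)\,dt+(\sigma_x\xi_t+\sigma_uv_t)\,dW_t,\\
d\zeta_t&=(b_x\zeta_t+b''[\xi_t,v_t])\,dt+(\sigma_x\zeta_t+\sigma''[\xi_t,v_t])\,dW_t,
\end{aligned}
\end{equation}
with initial values $\xi,\zeta\in\R^n$, and set
\[
\mathcal I(x,\xi,\zeta;\pi)=\E\int_0^\infty e^{-\rho t}\big(f_x\cdot\zeta_t+f''[\xi_t,v_t]\big)\,dt .
\]
Because $b$ and $\sigma$ are affine in $u$,
\begin{equation}\label{eq:source}
|b''[\xi,v]|+|\sigma''[\xi,v]|\le C|\xi|(|\xi|+|v|).
\end{equation}
By \eqref{eq:moment}, $\|X_t\|_8$ and $\|\xi_t\|_8$ are $O(e^{\kappa t})$, and $\|\zeta_t\|_4$ is $O(e^{2\kappa t})$. The integral defining $\mathcal I$ therefore converges, uniformly for bounded initial values and bounded $v$.

The standard theorems on parameter dependence \cite[Sections 2.7--2.8]{Krylov80} now give two properties. First, $\mathcal I$ is continuous in $(x,\xi,\zeta)$ and under uniform convergence of $u$. Second, for $x(s)=x+s\xi+\frac12s^2\zeta$,
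\begin{equation}\label{eq:second}
\frac{d^2}{ds^2}J\big(x(s);a,u+sv\big)=\mathcal I\big(x(s),x'(s),\zeta;(a,u+sv,v)\big)
\end{equation}
on any interval where $u+sv\in\mathcal U_2$.

Assumption (H3) then implies
\begin{equation}\label{eq:coercive}
\mathcal I(x,0,0;\pi)\ge2\eps\|v\|^2\qquad\text{for every }x\text{ and }\pi .
\end{equation}
To see this, apply \eqref{eq:second} at $(1-\tau)u+\tau u^\circ$, where $u^\circ$ is an interior point of $U_2$, and let $\tau\downarrow0$. Our basic object is the value of a one-player problem:
\[
\Psi(x,\xi,\zeta)=\inf_\pi\big\{\mathcal I(x,\xi,\zeta;\pi)-\eps\|v\|^2\big\}.
\]

\section{Main Results}\label{sec:main}

Throughout this section (H1)--(H3) hold. We let $V$ be either $V^+$ or $V^-$, and write $\val$ for the corresponding operation $\min_u\max_a$ or $\max_a\min_u$. The argument has three parts.
\begin{enumerate}
\item \textbf{Structure} (Section~\ref{sec:structure}). The function $\Psi$ bounds the Hessian of $V$ from below. At each point of $\mathcal O$, it yields a homogeneous lower bound that satisfies an averaged sign condition.
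\item \textbf{Blow-ups} (Section~\ref{sec:blowup}). This lower bound turns second differences into supersolutions, which forces some blow-up of $V$ to be quadratic.
\item \textbf{Regularity} (Section~\ref{sec:regularity}). One quadratic blow-up implies $C^{2,\alpha}$ regularity nearby. The saddle point follows by verification.
\end{enumerate}

\subsection{Structural Properties of the Value Functions}\label{sec:structure}

\begin{proposition}\label{prop:Psi}
The function $\Psi$ is finite and upper semicontinuous. It satisfies $\Psi(x,s\xi,s^2\zeta)=s^2\Psi(x,\xi,\zeta)$ for $s\in\R$, and
\begin{equation}\label{eq:PsiLip}
|\Psi(x,\xi,\zeta)-\Psi(x,\xi',\zeta')|\le C(1+|x|)^2\big[(|\xi|+|\xi'|)|\xi-\xi'|+|\zeta-\zeta'|\big].
\end{equation}
Moreover, for every constant triple $(a,u,v)$ and every $t>0$,
\begin{equation}\label{eq:dpp}
\Psi(x,\xi,\zeta)\le\E\Big[\int_0^te^{-\rho s}\big(f_x\cdot\zeta_s+f''[\xi_s,v]-\eps|v|^2\big)ds+e^{-\rho t}\Psi(X_t,\xi_t,\zeta_t)\Big].
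\end{equation}
\end{proposition}

\begin{proof}
By the linear structure of \eqref{eq:var},
\[
\mathcal I(x,\xi,\zeta;\pi)=p\cdot\zeta+\xi^\top P\xi+\ell\cdot\xi+\mathcal I(x,0,0;\pi),
\]
where $p$ and $P$ do not depend on $v$, and $\ell$ is linear in $v$. Estimate \eqref{eq:moment} gives $|p|+|P|\le C(1+|x|)$. We claim that
\begin{equation}\label{eq:mixed}
|\ell|\le C(1+|x|)\|v\| .
\end{equation}

Let $\xi\ne0$. Split $\xi_t=\xi^1_t+\xi^2_t$ into the responses to $\xi$ and to $v$, and put $N_t=|\xi^2_t|+|v_t|$. By \eqref{eq:moment} with $p=2$, we have $\|N\|\le C\|v\|$. The contribution of $f''$ to $\ell\cdot\xi$ is therefore at most $C|\xi|\|v\|$ in absolute value.

Let $\hat\zeta$ be the part of $\zeta_t$ that is bilinear in $(\xi,v)$. It starts at zero, and its sources are bounded by $C|\xi^1_t|N_t$. Put $S_t=\sup_{s\le t}e^{-\kappa s}|\xi^1_s|$. Since $e^{-8\kappa t}|\xi_t^1|^8$ is a nonnegative supermartingale, the maximal inequality gives $\|S_\infty\|_4\le C|\xi|$. Since $S$ is nondecreasing, \eqref{eq:moment} gives
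\[
\E\big[e^{-2\kappa t}S_t^{-2}|\hat\zeta_t|^2\big]\le C\,\E\int_0^tN_s^2\,ds\le Ce^{\rho t}\|v\|^2 .
\]
H\"older's inequality with exponents $4,4,2$ then yields
\[
\E|f_x\cdot\hat\zeta_t|\le C(1+|x|)|\xi|\|v\|\,e^{(2\kappa+\rho/2)t}.
\]
This is integrable against $e^{-\rho t}$ because $\rho>4\kappa$, and \eqref{eq:mixed} follows.

By \eqref{eq:coercive} and \eqref{eq:mixed}, a process $v$ with $\|v\|>C(1+|x|)|\xi|$ does worse than $v=0$ in the infimum defining $\Psi$. This gives finiteness, $\Psi(x,0,0)=0$, and \eqref{eq:PsiLip}. Replacing $v$ by $sv$ gives the homogeneity.

As an infimum of continuous functions, $\Psi$ is upper semicontinuous. By Lindel\"of's theorem, it is already the infimum over a sequence $\pi_1,\pi_2,\dots$. Use the constant triple on $[0,t]$. Then restart, with the shifted Brownian motion, whichever of $\pi_1,\dots,\pi_k$ is best at $(X_t,\xi_t,\zeta_t)$. This proves \eqref{eq:dpp} with the last $\Psi$ replaced by a minimum over $k$ triples. Monotone convergence as $k\to\infty$ completes the proof.
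\end{proof}

The next lemma is what decouples the players. It lets us use one action of the maximizer at three different points.

\begin{lemma}\label{lem:select}
Let $\Gamma_1,\Gamma_2,\Gamma_3$ be continuous on $U_1\times U_2$, with $\val\Gamma_1\le0$, $\val\Gamma_2\le0$ and $\val\Gamma_3\ge0$. Then there are $a\in U_1$ and $u_\pm\in U_2$ such that, with $\bar u=\frac12(u_++u_-)$,
\[
\Gamma_1(a,u_+)+\Gamma_2(a,u_-)-2\Gamma_3(a,\bar u)\le0 .
\]
\end{lemma}

\begin{proof}
For $\max\min$, choose $a$ with $\Gamma_3(a,\cdot)\ge0$. Then choose $u_+$ and $u_-$ to minimize $\Gamma_1(a,\cdot)$ and $\Gamma_2(a,\cdot)$. For $\min\max$, choose $u_\pm$ with $\Gamma_1(\cdot,u_+)\le0$ and $\Gamma_2(\cdot,u_-)\le0$. Then choose $a$ to maximize $\Gamma_3(\cdot,\bar u)$.
\end{proof}

\begin{proposition}\label{prop:C11}
We have $V\in C^{1,1}_{\rm loc}(\mathcal O)$. For all $\xi,\zeta\in\R^n$,
\begin{equation}\label{eq:hess}
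\xi^\top D^2V(x)\xi+DV(x)\cdot\zeta\ge\Psi(x,\xi,\zeta)\qquad\text{for a.e. }x\in\mathcal O .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1. A three-point inequality.}
For $\mathbf x=(x_1,x_2,x_3)\in\R^{3n}$, define
\begin{align*}
\mathcal V(\mathbf x)&=V(x_1)+V(x_2)-2V(x_3),\\
\mathcal W(\mathbf x)&=\inf_{a\in\mathcal U_1,\ u_\pm\in\mathcal U_2}\big\{J(x_1;a,u_+)+J(x_2;a,u_-)-2J(x_3;a,\bar u)\big\}.
\end{align*}
We show that $\mathcal V\ge\mathcal W$.

The function $\mathcal W$ is the value of a control problem for three copies of \eqref{eq:sde} driven by the same $W$, with control $c=(a,u_+,u_-)$. Denote the drift, diffusion and running cost of this problem by $b^c,\sigma^c,f^c$. The function $\mathcal W$ is continuous and has quadratic growth. Concatenating controls as in \eqref{eq:dpp} shows that, for every constant $c$, it is a viscosity subsolution of
\begin{equation}\label{eq:triple}
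\rho\mathcal W\le\tfrac12\tr(\sigma^{c\top}D^2\mathcal W\,\sigma^c)+b^c\cdot D\mathcal W+f^c .
\end{equation}
By \eqref{eq:chi}, so is $\mathcal W_\eta=\mathcal W-\eta\sum_i\chi(x_i)$ for every $\eta>0$.

For large $k$, let $(\mathbf y,\mathbf x)$ maximize $\mathcal W_\eta(\mathbf y)-\mathcal V(\mathbf x)-\frac k2|\mathbf y-\mathbf x|^2$. These points remain bounded as $k\to\infty$, and $k|\mathbf y-\mathbf x|^2\to0$. Put $\mathbf p=(p_1,p_2,p_3)=k(\mathbf y-\mathbf x)$. The theorem on sums \cite[Theorem 3.2]{CIL}, applied to the four functions $\mathcal W_\eta,-V,-V,2V$, provides
\[
(\mathbf p,\mathbf Y)\in\bar J^{2,+}\mathcal W_\eta(\mathbf y),\qquad
(p_i,M_i)\in\bar J^{2,-}V(x_i)\ \ (i=1,2),\qquad
(-\tfrac12p_3,M_3)\in\bar J^{2,+}V(x_3).
\]
With $\mathbf M=\operatorname{diag}(M_1,M_2,-2M_3)$, these matrices satisfy
\[
e^\top\mathbf Ye-e'^\top\mathbf Me'\le3k|e-e'|^2\qquad\text{for all }e,e'\in\R^{3n}.
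\]
Lemma~\ref{lem:select}, applied to the three viscosity inequalities for $V$, gives a constant $c$ with
\[
\rho\mathcal V(\mathbf x)\ge\tfrac12\tr\big(\sigma^c(\mathbf x)^\top\mathbf M\,\sigma^c(\mathbf x)\big)+b^c(\mathbf x)\cdot\mathbf p+f^c(\mathbf x).
\]
Subtracting this from \eqref{eq:triple} for $\mathcal W_\eta$ at $\mathbf y$, we obtain
\[
\rho\sup(\mathcal W_\eta-\mathcal V)\le Ck|\mathbf y-\mathbf x|^2+\sup_c|f^c(\mathbf y)-f^c(\mathbf x)|\longrightarrow0 .
\]
Letting $\eta\downarrow0$ proves that $\mathcal V\ge\mathcal W$.

Now let $x(s)=x+s\xi+\frac12s^2\zeta$ and $h>0$. Use \eqref{eq:second} along $\bar u+sv$, with $v=(u_+-u_-)/(2h)$. Taylor's formula gives
\begin{equation}\label{eq:threepoint}
\frac{V(x(h))+V(x(-h))-2V(x)}{h^2}\ge\int_{-1}^1(1-|s|)\,\Psi\big(x(hs),x'(hs),\zeta\big)\,ds .
\end{equation}

\textbf{Step 2. Boundedness of the Hessian.}
With $\zeta=0$, inequalities \eqref{eq:threepoint} and \eqref{eq:PsiLip} show that $V$ is locally semiconvex, and hence locally Lipschitz. Consider a ball compactly contained in $\mathcal O$, and let $\lambda I\preceq\frac12\sigma\sigma^\top\preceq\Lambda I$ there. For large $K$, the function $\tilde V=V+K|x|^2$ is convex on this ball. By \eqref{eq:isaacs}, it satisfies $\mathcal M^-(D^2\tilde V)\le C$.

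Let $\vartheta\ge0$ be $\tilde V$ minus a supporting affine function at an interior point $x_1$, and let $R=|x-x_1|$ be small. By convexity, $\vartheta\ge\vartheta(x)$ on half of the ball $B_R(x)\subset B_{2R}(x_1)$. Since $\vartheta(x_1)=0$, (F2) gives $\vartheta(x)\le CR^2$. Thus $\tilde V$ is locally $C^{1,1}$, and so is $V$.

Finally, let $h\downarrow0$ in \eqref{eq:threepoint}. The left side converges a.e.\ in $\mathcal O$ to the left side of \eqref{eq:hess}. The right side converges to $\Psi(\cdot,\xi,\zeta)$ in $L^1_{\rm loc}$, by \eqref{eq:PsiLip} and the continuity of translations.
\end{proof}

Fix $x_0\in\mathcal O$. Fix constants with $\lambda I\preceq\frac12\sigma\sigma^\top\preceq\Lambda I$ near $x_0$. For $x_1$ near $x_0$, define the $(\lambda,\Lambda)$-elliptic operator
\[
F_{x_1}(M)=\val\mathbb H(x_1,DV(x_1),M;\cdot,\cdot)-\rho V(x_1).
\]
By Proposition~\ref{prop:C11} and (F1), for $x$ and $x_1$ near $x_0$,
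\begin{equation}\label{eq:frozen}
|F_{x_1}(D^2V(x))|\le C|x-x_1|
\end{equation}
holds both a.e.\ and in the viscosity sense.

Let $\mathcal B$ be the set of \emph{blow-ups} of $V$ at $x_0$. These are the locally uniform limits, along sequences $h\downarrow0$, of
\[
V_h(y)=h^{-2}\big[V(x_0+hy)-V(x_0)-h\,DV(x_0)\cdot y\big].
\]
The set $\mathcal B$ is nonempty, compact under locally uniform convergence, and invariant under $w\mapsto R^{-2}w(R\,\cdot)$. Its members have uniformly bounded Hessians and solve $F_{x_0}(D^2w)=0$ in $\R^n$.

\begin{definition}
Let $Z$ be a standard Gaussian vector in $\R^r$, and let $\delta\ge0$. A continuous function $\phi:\R^n\to\R$ of at most quadratic growth is \emph{$\delta$-admissible} if
\begin{equation}\label{eq:adm}
\phi(\xi)\le\E\,\phi\big(\xi+(\sigma_uv)Z\big)+v^\top f_{uu}v-\delta|v|^2
\end{equation}
for all $\xi\in\R^n$, $v\in\R^{m_2}$ and $(a,u)\in U_1\times U_2$. The coefficients are evaluated at $(x_0,a,u)$.
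\end{definition}

The $\delta$-admissible functions form a convex set. A quadratic form $\xi^\top M\xi$ belongs to it exactly when $\mathcal R(x_0,M;a,u)\succeq\delta I$ for all $(a,u)$. Thus \eqref{eq:adm} extends the Riccati sign condition to nonquadratic functions.

\begin{proposition}\label{prop:psi}
There is an $\eps$-admissible function $\psi$, homogeneous of degree two, such that every $w\in\mathcal B$ satisfies $\xi^\top D^2w\,\xi\ge\psi(\xi)$ a.e., for all $\xi$.
\end{proposition}

\begin{proof}
Put $p=DV(x_0)$ and
\[
\psi(\xi)=\sup_{\zeta\in\R^n}\big\{\Psi(x_0,\xi,\zeta)-p\cdot\zeta\big\}.
\]

\textbf{Step 1. The lower bound.}
Fix $\xi$ and $\zeta$. Use \eqref{eq:dpp} at $x_0$ with $v=0$. Together with \eqref{eq:PsiLip}, it gives
\[
\Psi(x_0,\xi,\zeta)\le\E\,\Psi(X_t,\xi,\zeta)+o(1)\qquad(t\downarrow0).
\]
On the other hand, upper semicontinuity and uniform integrability show that the positive part of $\Psi(X_t,\xi,\zeta)-\Psi(x_0,\xi,\zeta)$ tends to zero in $L^1$. Hence the whole difference tends to zero in $L^1$. By (F4) and the local boundedness of $\Psi$,
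\[
\Psi(x_0+hy,\xi,\zeta)\longrightarrow\Psi(x_0,\xi,\zeta)\quad\text{in }L^1_{\rm loc}(dy)\text{ as }h\downarrow0 .
\]
Evaluate \eqref{eq:hess} at $x_0+hy$ and pass to the limit in distributions. For every $w\in\mathcal B$, this gives
\[
\xi^\top D^2w\,\xi\ge\Psi(x_0,\xi,\zeta)-p\cdot\zeta\quad\text{a.e.}
\]
Therefore $\psi$ is finite and is the asserted lower bound. By Proposition~\ref{prop:Psi}, it is locally Lipschitz and homogeneous of degree two.

\textbf{Step 2. Admissibility.}
Fix $(a,u,v)$. Use \eqref{eq:dpp} at $x_0$ with the constant triple $(a,u,v/\sqrt t)$, and let $t\downarrow0$. By \eqref{eq:var}, \eqref{eq:source} and the Burkholder--Davis--Gundy inequality, all moments of $\xi_s$ and $\zeta_s$ are bounded uniformly in $s\le t\le1$. The drift terms contribute $O(\sqrt t)$. Consequently,
\[
\xi_t-\xi-\big(\sigma_u(x_0,a)v\big)\frac{W_t}{\sqrt t}\to0\ \text{ in }L^2,\qquad\E\zeta_t\to\zeta,
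\]
and the expected integral in \eqref{eq:dpp} tends to $v^\top f_{uu}v-\eps|v|^2$.

Upper semicontinuity and \eqref{eq:PsiLip} give $\Psi(x,\cdot,\cdot)\le\Psi(x_0,\cdot,\cdot)+o(1)$ as $x\to x_0$, uniformly on bounded sets. By uniform integrability,
\[
\E\,\Psi(X_t,\xi_t,\zeta_t)\le\E\,\Psi(x_0,\xi_t,\zeta_t)+o(1)\le\E\,\psi(\xi_t)+p\cdot\E\zeta_t+o(1).
\]
In the limit,
\[
\Psi(x_0,\xi,\zeta)-p\cdot\zeta\le\E\,\psi\big(\xi+(\sigma_uv)Z\big)+v^\top f_{uu}v-\eps|v|^2 .
\]
Taking the supremum over $\zeta$ completes the proof.
\end{proof}

Let $M$ lie in the essential range of $D^2w$ for some $w\in\mathcal B$. Then $\psi(\xi)\le\xi^\top M\xi$ for all $\xi$. Inserting this into \eqref{eq:adm} at $\xi=0$ gives
\begin{equation}\label{eq:sign}
\mathcal R(x_0,M;a,u)\succeq\eps I\qquad\text{for all }(a,u)\in U_1\times U_2 .
\end{equation}

\subsection{Existence of a Quadratic Blow-Up}\label{sec:blowup}

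Write $Tw(y,\xi)=w(y+\xi)+w(y-\xi)-2w(y)$ for the second difference of $w$. For a convex operator, $Tw(\cdot,\xi)$ is a supersolution for each fixed $\xi$. The following lemma is the substitute for games.

\begin{lemma}\label{lem:super}
Let $w\in\mathcal B$ and let $\phi$ be $0$-admissible. Suppose that, for some $\delta>0$ and $\xi_0\in\R^n$,
\[
Tw(y,\xi)-\phi(\xi)\ge\delta|\xi-\xi_0|^2\qquad\text{for all }y,\xi .
\]
Then $\vartheta(y)=\min_\xi\{Tw(y,\xi)-\phi(\xi)\}$ is continuous and nonnegative, and $\mathcal M^-(D^2\vartheta)\le0$ in $\R^n$.
\end{lemma}

\begin{proof}
The function $Tw(\cdot,\xi_0)$ is bounded. So there is a closed ball $\mathcal D$ about $\xi_0$, independent of $y$, such that $Tw(y,\cdot)-\phi$ exceeds $\vartheta(y)+1$ on $\partial\mathcal D$ and outside $\mathcal D$. In particular, $\vartheta$ is continuous.

Convolution preserves \eqref{eq:adm}. Replace $\phi$ by a close mollification, and take the minimum over $\mathcal D$ only. The minimum is still attained in the interior of $\mathcal D$, and the resulting functions converge uniformly to $\vartheta$. By the stability of viscosity supersolutions, it suffices to treat these functions. We may thus assume that $\phi$ is smooth.

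Replace $v$ by $sv$ in \eqref{eq:adm}, divide by $s^2$, and let $s\to0$. This gives
\begin{equation}\label{eq:admdiff}
\tfrac12\tr\big((\sigma_uv)^\top D^2\phi(\xi)\,(\sigma_uv)\big)+v^\top f_{uu}(x_0,a,u)v\ge0\qquad\text{for all }\xi,a,u,v .
\end{equation}

For almost every $(y,\xi)$, the function $w$ has second-order expansions at the three points $y+\xi$, $y-\xi$ and $y$, and it solves $F_{x_0}(D^2w)=0$ at each of them. Apply Lemma~\ref{lem:select} to these three equations to obtain $a$ and $u_\pm$. Put
\[
v=\tfrac12(u_+-u_-),\qquad\bar\sigma=\sigma(x_0,a,\bar u),\qquad
\mathsf E=\begin{pmatrix}\bar\sigma\\ \sigma_uv\end{pmatrix}\in\R^{2n\times r}.
\]
Since the dynamics are affine in $u$, we have $\sigma(x_0,a,u_\pm)=\bar\sigma\pm\sigma_uv$, and the drift terms cancel. The inequality of Lemma~\ref{lem:select} becomes
\[
\tfrac12\tr\big(\mathsf E^\top D^2_{(y,\xi)}Tw\;\mathsf E\big)+f(x_0,a,u_+)+f(x_0,a,u_-)-2f(x_0,a,\bar u)\le0 .
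\]
The second difference of $f$ equals $v^\top f_{uu}(x_0,a,\tilde u)v$ for some $\tilde u$ on the segment from $u_-$ to $u_+$. The matrix $\sigma_u$ does not depend on $u$. Subtracting \eqref{eq:admdiff} at $\tilde u$, we get
\begin{equation}\label{eq:key}
\tr\big(\mathsf E^\top D^2_{(y,\xi)}(Tw-\phi)\,\mathsf E\big)\le0 .
\end{equation}

Now let $\varphi\in C^2$ touch $\vartheta$ from below at $y_0$. The $C^{1,1}$ function $Tw(y,\xi)-\phi(\xi)-\varphi(y)$ then has a local minimum at some point $(y_0,\hat\xi)$. By (F1), there are points converging to $(y_0,\hat\xi)$ at which \eqref{eq:key} holds and the Hessian of this function is $\succeq-o(1)I$. The matrices $\mathsf E$ are bounded, so $\tr(\bar\sigma^\top D^2\varphi\,\bar\sigma)\le o(1)$ along these points. Hence $\mathcal M^-(D^2\varphi(y_0))\le0$.
\end{proof}

\begin{proposition}\label{prop:quadratic}
The set $\mathcal B$ contains a quadratic form $\frac12y^\top M_0y$. The matrix $M_0$ satisfies $F_{x_0}(M_0)=0$ and \eqref{eq:sign}.
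\end{proposition}

\begin{proof}
For $w\in\mathcal B$, let $\Sigma(w)\subset\mathbb S^n$ be the essential range of $D^2w$, which is compact. Choose $w$ so that the affine hull of $\Sigma=\Sigma(w)$ has the least possible dimension. It suffices to show that this dimension is zero. Suppose that it is positive.

\textbf{Step 1. A contact direction.}
Let $m(\xi)=\min_{M\in\Sigma}\xi^\top M\xi$. Then $m\ge\psi$ by Proposition~\ref{prop:psi}, and $Tw(y,\xi)\ge m(\xi)$ for all $y,\xi$. Since $\Sigma$ contains two distinct matrices, there is $M_1\in\Sigma$ such that $q(\xi)=\xi^\top M_1\xi$ is not identically equal to $m$. By \eqref{eq:sign}, the function $q$ is $\eps$-admissible.

Choose $\delta>0$ with $\delta|\sigma_uv|^2\le\frac\eps2|v|^2$ for all $a$ and $v$. Then $\psi_1=\psi-\delta|\xi|^2$ is $\frac\eps2$-admissible, and $\psi_1<m\le q$ on the unit sphere. Let
\[
\tau=\max_{|\xi|=1}\frac{q(\xi)-m(\xi)}{q(\xi)-\psi_1(\xi)}\in(0,1),
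\]
and let $\xi_0$ be a maximizer. By homogeneity, $(1-\tau)q+\tau\psi_1\le m$ everywhere, with equality at $\xi_0$. Therefore
\[
\phi(\xi)=(1-\tau)q(\xi)+\tau\psi_1(\xi)-\delta|\xi-\xi_0|^2
\]
is $0$-admissible and satisfies
\begin{equation}\label{eq:contact}
m(\xi)-\phi(\xi)\ge\delta|\xi-\xi_0|^2,\qquad\phi(\xi_0)=m(\xi_0)<q(\xi_0).
\end{equation}

\textbf{Step 2. Concentration of one second derivative.}
For $h>0$, define
\[
\vartheta_h(y)=\min_\xi\big\{h^{-2}Tw(y,h\xi)-\phi(\xi)\big\},\qquad
g_h(y)=h^{-2}Tw(y,h\xi_0)-m(\xi_0).
\]
Apply Lemma~\ref{lem:super} to $h^{-2}w(h\,\cdot)\in\mathcal B$ and rescale. This shows that $\vartheta_h\ge0$ and $\mathcal M^-(D^2\vartheta_h)\le0$.

The functions $g_h$ are nonnegative and uniformly bounded. We claim that
\begin{equation}\label{eq:sandwich}
c\,g_h^2\le\vartheta_h\le g_h ,
\end{equation}
with $c>0$ independent of $h$. The upper bound follows by taking $\xi=\xi_0$. For the lower bound, note that $\xi\mapsto h^{-2}Tw(y,h\xi)-m(\xi)$ is nonnegative. On $B_1(\xi_0)$ it is $L$-Lipschitz, with $L$ independent of $y$ and $h$. By \eqref{eq:contact},
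\[
\vartheta_h\ge\min\Big\{\delta,\ \min_{s\ge0}\big[(g_h-Ls)^++\delta s^2\big]\Big\}\ge c\,g_h^2 .
\]

As $h\downarrow0$, the functions $g_h$ converge a.e.\ to $g=\xi_0^\top D^2w\,\xi_0-m(\xi_0)$. By the definition of $m$, the essential infimum of $g$ over $\R^n$ is zero. Apply (F2) to $\vartheta_h$, use \eqref{eq:sandwich}, and let $h\downarrow0$. We obtain
\[
\Big(|B_R|^{-1}\int_{B_R}g^{2p_0}\Big)^{1/p_0}\le C\operatorname*{ess\,inf}_{B_R}g\longrightarrow0\qquad(R\to\infty).
\]
Since $g$ is bounded, $g(R\,\cdot)\to0$ in $L^1_{\rm loc}$.

\textbf{Step 3. Reduction of the dimension.}
Let $w'\in\mathcal B$ be a limit of $R^{-2}w(R\,\cdot)$ along a sequence $R\to\infty$. The Hessians converge weakly, so $\Sigma(w')$ lies in the affine hull of $\Sigma$. By Step 2, it also lies in the hyperplane $\{M:\xi_0^\top M\xi_0=m(\xi_0)\}$. By \eqref{eq:contact}, this hyperplane does not contain $M_1\in\Sigma$. The affine hull of $\Sigma(w')$ therefore has smaller dimension than that of $\Sigma$, which is a contradiction.
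\end{proof}

\subsection{Classical Solvability and Closed-Loop Saddle Points}\label{sec:regularity}

The operators $F_{x_1}$ need not be differentiable, since the maximizer is arbitrary. We will see that they are semiconvex near $M_0$, and this is enough for an improvement of flatness. Put $\alpha=\bar\alpha/2$, with $\bar\alpha$ as in (F3).

\begin{lemma}\label{lem:flat}
There are $\nu\in(0,1)$ and $C_1$, depending only on $n,\lambda,\Lambda$, such that for all $K,r_0>0$ there is $\eta_1>0$ with the following property.

Let $G$ be $(\lambda,\Lambda)$-elliptic with $G(0)=0$, and let $G(M)+K|M|^2$ be convex on $\{|M|\le r_0\}$. Let $0<\eta\le\eta_1$, and let $w$ be continuous with $|w|\le\eta$ and $|G(D^2w)|\le\eta_1\eta$ in $B_1$. Then there is a polynomial $\Pi$ of degree at most two, with coefficients bounded by $C_1\eta$, such that
\[
G(D^2\Pi)=0,\qquad|w-\Pi|\le\eta\,\nu^{2+\alpha}\ \text{ in }B_\nu .
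\]
\end{lemma}

\begin{proof}
Suppose that the assertion fails for a sequence $\eta_1\to0$, with data $G_k,w_k,\eta_k$. The operators $G_k(\eta_k\,\cdot)/\eta_k$ are $(\lambda,\Lambda)$-elliptic. They become convex on $\{|M|\le r_0/\eta_k\}$ after $K\eta_k|M|^2$ is added. Along a subsequence, they converge locally uniformly to a convex operator $G_\infty$. By (F3), we may also assume that $w_k/\eta_k$ converges locally uniformly to a solution $w_\infty$ of $G_\infty(D^2w_\infty)=0$.

By (F3) again, the second-order Taylor polynomial $\Pi_\infty$ of $w_\infty$ at $0$ has coefficients bounded by $C$, and $|w_\infty-\Pi_\infty|\le C\nu^{2+\bar\alpha}$ in $B_\nu$. Fix $\nu<\frac12$ with $C\nu^{2+\bar\alpha}\le\frac12\nu^{2+\alpha}$, and take $C_1=C+1$. By ellipticity, there are numbers $t_k\to0$ such that $\Pi_k=\eta_k(\Pi_\infty+t_k|y|^2)$ satisfies $G_k(D^2\Pi_k)=0$. For large $k$, the polynomial $\Pi_k$ has all the required properties, which is a contradiction.
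\end{proof}

\begin{theorem}\label{main}\label{thm:main}
Assume (H1)--(H3).
\begin{enumerate}
\item[(i)] The functions $V^+$ and $V^-$ are of class $C^{2,\alpha}$ near every point of $\mathcal O$. The exponent $\alpha>0$ depends only on $n$ and the ellipticity constants near that point. Moreover,
\[
\mathcal R\big(x,D^2V^\pm(x);a,u\big)\succeq\eps I\qquad\text{for all }(x,a,u)\in\mathcal O\times U_1\times U_2 .
\]
\item[(ii)] If $\mathcal O=\R^n$, the game has a closed-loop saddle point $(\Theta_1,\Theta_2)$ with value $V^+$, and $\Theta_2$ is locally H\"older continuous.
\item[(iii)] Suppose that $\mathcal O=\R^n$, and that (H1)--(H3) also hold when the players are exchanged and $f$ is replaced by $-f$. Then $V^+=V^-$, and $\Theta_1$ can be taken pure and locally H\"older continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. Semiconvexity of the frozen operators.}
Fix $x_0\in\mathcal O$, and take $M_0$ from Proposition~\ref{prop:quadratic}. By \eqref{eq:sign} and continuity, there is $r_0>0$ such that $\mathcal R(x_1,M;a,u)\succeq\frac\eps2I$ for all $(a,u)$, whenever $|M-M_0|\le2r_0$ and $x_1$ is near $x_0$.

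The Hamiltonian is affine in $M$, and its mixed derivatives in $(M,u)$ are bounded. Hence, for large $K$ and every $a$, the function
\[
(M,u)\longmapsto\mathbb H(x_1,DV(x_1),M;a,u)+K|M|^2
\]
is jointly convex on $\{|M-M_0|\le2r_0\}\times U_2$. Maximization over $a$ and minimization over $u$ preserve convexity, in either order. So $F_{x_1}(M)+K|M|^2$ is convex for $|M-M_0|\le2r_0$.

\textbf{Step 2. Iteration.}
Take $\eta_1$ from Lemma~\ref{lem:flat}, and let $\eta\le\eta_1$ be small. Choose a small $h$ from a sequence along which $V_h\to\frac12y^\top M_0y$, and let $x_1\in B_h(x_0)$. We construct polynomials $\Pi_j$ of degree at most two with
\begin{equation}\label{eq:iter}
F_{x_1}(D^2\Pi_j)=0,\qquad|D^2\Pi_j-M_0|\le r_0,\qquad
|V-\Pi_j|\le\eta h^2\nu^{j(2+\alpha)}\ \text{ in }B_{h\nu^j}(x_1).
\end{equation}

Let $\Pi_0$ be
\[
V(x_0)+DV(x_0)\cdot(x-x_0)+\tfrac12(x-x_0)^\top M_0(x-x_0)+t|x-x_1|^2,
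\]
where $t$ is chosen so that $F_{x_1}(D^2\Pi_0)=0$. Since $F_{x_1}(M_0)=O(h)$, we have $t=O(h)$. Thus \eqref{eq:iter} holds for $j=0$ when $h$ is small enough, uniformly in $x_1$.

Given $\Pi_j$, apply Lemma~\ref{lem:flat} to
\[
w(y)=(h\nu^j)^{-2}(V-\Pi_j)(x_1+h\nu^jy),\qquad G=F_{x_1}(D^2\Pi_j+\cdot),
\]
with $\eta\nu^{j\alpha}$ in place of $\eta$. By \eqref{eq:frozen}, $|G(D^2w)|\le Ch\nu^j$, and this is at most $\eta_1\eta\nu^{j\alpha}$ once $Ch\le\eta_1\eta$. The lemma gives $\Pi_{j+1}$ with $|D^2\Pi_{j+1}-D^2\Pi_j|\le C\eta\nu^{j\alpha}$. These increments sum to at most $r_0/2$ if $\eta$ was chosen small, so the induction continues.

The polynomials $\Pi_j$ converge to a polynomial that approximates $V$ to order $|x-x_1|^{2+\alpha}$, uniformly for $x_1\in B_h(x_0)$. Hence $V\in C^{2,\alpha}(B_{h/2}(x_0))$. In particular $D^2V(x_0)=M_0$, and \eqref{eq:sign} completes the proof of (i).

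\textbf{Step 3. Construction of the feedbacks.}
Let $\mathcal O=\R^n$ and $V=V^+$. Put
\[
\Gamma(x,a,u)=\mathbb H\big(x,DV(x),D^2V(x);a,u\big)-\rho V(x).
\]
By (i), $\Gamma$ is locally H\"older continuous in $x$, uniformly in $(a,u)$. It is $\eps$-strongly convex in $u$, and $\min_u\max_a\Gamma=0$. Let $\Theta_2(x)$ be the unique minimizer of $\max_a\Gamma(x,a,\cdot)$. Strong convexity gives
\[
\eps|\Theta_2(x)-\Theta_2(x')|^2\le2\sup_{a,u}|\Gamma(x,a,u)-\Gamma(x',a,u)|,
\]
so $\Theta_2$ is locally H\"older continuous.

By the minimax theorem, $\max_\mu\min_u\int\Gamma(x,a,u)\,\mu(da)=0$, where $\mu$ ranges over the probability measures on $U_1$. The set of maximizers is nonempty and compact, and it has a closed graph in $x$. It therefore admits a Borel selection $\Theta_1$. For all $x,a,u$ we now have
\begin{equation}\label{eq:saddle}
\Gamma\big(x,a,\Theta_2(x)\big)\le0\le\int_{U_1}\Gamma(x,a',u)\,\Theta_1(x)(da').
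\end{equation}

\textbf{Step 4. Verification.}
In any play from $x$, the process
\[
e^{-\rho t}V(X_t)+\int_0^te^{-\rho s}\int_{U_1}(f-\Gamma)(X_s,a,u_s)\,\mu_s(da)\,ds
\]
is a local martingale, because $V\in C^2$. By \eqref{eq:chi}, $e^{-\rho t}\chi(X_t)$ is a supermartingale. Since $|V|+|f|\le C\chi^{1/2}$, the stopped values of $e^{-\rho t}V(X_t)$ are bounded in $L^2$. The cost is absolutely integrable, and $e^{-\rho t}\E|V(X_t)|\to0$. Localizing and using \eqref{eq:saddle} gives the first two requirements of Definition~\ref{def:saddle}.

Under both feedbacks, the averaged drift and covariance are Borel and locally bounded, and the covariance is locally uniformly positive definite. Krylov's existence theorem \cite[Section 2.6]{Krylov80}, applied on an increasing sequence of balls, gives a weak solution up to explosion. Inequality \eqref{eq:chi} excludes explosion. This proves (ii).

Under the assumptions of (iii), the function $-V^+$ solves the lower Isaacs equation of the exchanged game. Applying (i) to that game shows that $\Gamma$ is also strongly concave in $a$. Thus $\Gamma(x,\cdot,\cdot)$ has a unique pure saddle point, which is locally H\"older continuous in $x$ as in Step 3. It follows that $V^+$ also solves the lower equation, and uniqueness gives $V^+=V^-$.
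\end{proof}

\section{Examples}\label{sec:examples}

We first list three classes of games to which Theorem~\ref{thm:main} applies. In each class, the maximizer's action may enter in any continuous way that is consistent with the stated form.

\begin{proposition}\label{prop:classes}
Assume (H1) and (H2). Then (H3) holds in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{Convex control with a nonlinear factor.} The state is $x=(z,y)$, where either component may be absent. The coefficients of the $z$-equation depend only on $(z,a)$, and those of the $y$-equation are affine in $(y,u)$. The function $f-\eps|u|^2$ is convex in $(y,u)$.

\item[(b)] \emph{A strictly feasible Riccati inequality for the minimizer.} The drift is $Ax+B_2u+b_0(a)$, and the $l$-th column of $\sigma$ is $C_lx+D_{l,2}u+\sigma_{0,l}(a)$. There are matrices $Q,S_2,R_{22}$ and $P\in\mathbb S^n$ with
\[
f''[\xi,v]\ge2\big(\xi^\top Q\xi+2v^\top S_2\xi+v^\top R_{22}v\big)
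\]
and
\[
\begin{pmatrix}
PA+A^\top P-\rho P+\sum_lC_l^\top PC_l+Q&\ PB_2+\sum_lC_l^\top PD_{l,2}+S_2^\top\\[2pt]
B_2^\top P+\sum_lD_{l,2}^\top PC_l+S_2&\ R_{22}+\sum_lD_{l,2}^\top PD_{l,2}-\eps I
\end{pmatrix}\succeq0 .
\]

\item[(c)] \emph{Nonlinear dynamics with expensive control.} The running cost is $f=f^0+k|u|^2$, where $f^0_x$ is bounded and $k\ge k_0$. The threshold $k_0$ depends on $\rho$, $\kappa$ and the bounds on the derivatives of $b,\sigma,f^0$, but not on the ellipticity constants.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (a), fix $x$ and the process $a$. Then $z$ does not depend on $u$, and $y$ is an affine function of $u$. Hence $J-\eps\|u\|^2$ is convex.

In the other two cases it suffices, by \eqref{eq:second}, to prove \eqref{eq:coercive}. In case (b) we have $\zeta_t\equiv0$, and \eqref{eq:coercive} follows by applying It\^o's formula to $e^{-\rho t}\xi_t^\top P\xi_t$.

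In case (c), put
\[
N_t=|\xi_t|+|v_t|,\qquad \mathsf A_t=\int_0^te^{2\kappa(t-s)}\,\E N_s^2\,ds,\qquad S_t=\delta+\sup_{s\le t}|\xi_s|\quad(\delta>0).
\]
By \eqref{eq:moment}, $\int_0^\infty e^{-\rho t}\mathsf A_t\,dt\le C\|N\|^2\le C\|v\|^2$. The Burkholder--Davis--Gundy inequality gives $\E S_t^2\le2\delta^2+C\mathsf A_t$. As in Proposition~\ref{prop:Psi}, \eqref{eq:source} gives $\E[S_t^{-2}|\zeta_t|^2]\le C\mathsf A_t$. The Cauchy--Schwarz inequality and $\delta\downarrow0$ now yield $\E|\zeta_t|\le C\mathsf A_t$. Therefore $\mathcal I(x,0,0;\pi)\ge(2k-C)\|v\|^2$.
\end{proof}

\begin{example}[Jointly controlled noise]
Let $n\ge2$. Let $a$ and $u$ range over closed balls about $0$ in $\R^{n\times n}$, of arbitrary positive radii. With independent $n$-dimensional Brownian motions $W^1,W^2$, consider
\[
dX=(I+a+u)\,dW^1+dW^2,\qquad f=g(x)+\tr(a^\top R_{11}a)+\tr(u^\top R_{22}u).
\]
Here $R_{11}\prec0\prec R_{22}$, and $g\in C^2$ is convex with bounded Hessian. We have $\gamma=0$ and $\mathcal O=\R^n$, and Proposition~\ref{prop:classes}(a) applies. For every $\rho>0$, both Isaacs equations have classical solutions and the game has a closed-loop saddle point.

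For small $M$ the constraints are inactive. With $G=R_{11}^{-1}+R_{22}^{-1}$, a direct computation gives
\[
H^\pm=g(x)+\tfrac12\tr M+\tr\big[M(2I+GM)^{-1}\big]=g(x)+\tr M-\tfrac14\tr(MGM)+O(|M|^3).
\]
This is neither convex nor concave in $M$ when $G$ is indefinite. The functional need not be concave for the maximizer either. If $D^2g\succeq2kI$ and $kI+\rho R_{11}\succ0$, then $J$ is strictly convex in $a$.
\end{example}

The last example shows that (H3) cannot be replaced by a condition on $f_{uu}$ alone.

\begin{example}[Failure without (H3)]
By \cite{NTV}, there are a cubic form $P_5\ne0$ on $\R^5$ and a $(\lambda,\Lambda)$-elliptic operator $F$ such that $w=P_5(x)/|x|$ solves $F(D^2w)=0$. We may take $\lambda<\Lambda$. The function $w$ has a bounded Hessian and is smooth away from $0$. It is not twice differentiable at $0$.

Choose $K>0$ with $-KI\preceq D^2w\preceq KI$. Let $0\le\omega\le1$ be a smooth function that is supported in $B_1$ and equals $1$ near $0$. Define
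\[
U_1=\{(N,z)\in\mathbb S^5\times\R^5:-3KI\preceq N\preceq-KI,\ |z|\le1\},\qquad
U_2=\{u\in\mathbb S^5:\sqrt\lambda I\preceq u\preceq\sqrt\Lambda I\}.
\]
Take $b=0$, $\sigma=\sqrt2\,u$, any $\rho>0$, and
\[
f=F(N+2KI)-\tr(uNu)+\rho\big[\omega(x)\ell_z(x)+(1-\omega(x))w(x)-K|x|^2\big],
\]
where $\ell_z(x)=w(z)+Dw(z)\cdot(x-z)-K|x-z|^2$. Then (H1) and (H2) hold, $\mathcal O=\R^5$, and $f$ is strongly convex in $u$.

Put $V=w-K|x|^2$. Since $\ell_z(x)\le w(x)$, with equality at $z=x$, we find for $-3KI\preceq M\preceq-KI$ that
\[
H^-(x,p,M)=\max_N\big\{F(N+2KI)+\mathcal M^-(M-N)\big\}+\rho V(x)=F(M+2KI)+\rho V(x).
\]
The Hessian of $V$ lies in this interval a.e. By (F1), $V$ is a viscosity solution of the lower Isaacs equation. Hence $V^-=V$, which is not of class $C^2$.
\end{example}

\begin{thebibliography}{99}
\small
\bibitem{ALL} O.~Alvarez, J.-M.~Lasry and P.-L.~Lions. Convex viscosity solutions and state constraints. \emph{J. Math. Pures Appl.} 76 (1997), 265--288.
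\bibitem{ASS} S.~N.~Armstrong, L.~Silvestre and C.~K.~Smart. Partial regularity of solutions of fully nonlinear, uniformly elliptic equations. \emph{Comm. Pure Appl. Math.} 65 (2012), 1169--1184.
\bibitem{BKS} H.~F.~Bohnenblust, S.~Karlin and L.~S.~Shapley. Games with continuous, convex pay-off. In \emph{Contributions to the Theory of Games I}, Princeton University Press, 1950.
\bibitem{Burkholder} D.~L.~Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.} 12 (1984), 647--702.
\bibitem{CabreC} X.~Cabr\'e and L.~A.~Caffarelli. Interior $C^{2,\alpha}$ regularity theory for a class of nonconvex fully nonlinear elliptic equations. \emph{J. Math. Pures Appl.} 82 (2003), 573--612.
\bibitem{CC} L.~A.~Caffarelli and X.~Cabr\'e. \emph{Fully Nonlinear Elliptic Equations.} American Mathematical Society, 1995.
\bibitem{CY} L.~A.~Caffarelli and Y.~Yuan. A priori estimates for solutions of fully nonlinear equations with convex level set. \emph{Indiana Univ. Math. J.} 49 (2000), 681--695.
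\bibitem{Collins} T.~C.~Collins. $C^{2,\alpha}$ estimates for nonlinear elliptic equations of twisted type. \emph{Calc. Var. Partial Differential Equations} 55 (2016).
\bibitem{CIL} M.~G.~Crandall, H.~Ishii and P.-L.~Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.
\bibitem{Evans} L.~C.~Evans. Classical solutions of fully nonlinear, convex, second-order elliptic equations. \emph{Comm. Pure Appl. Math.} 35 (1982), 333--363.
\bibitem{FS} W.~H.~Fleming and P.~E.~Souganidis. On the existence of value functions of two-player, zero-sum stochastic differential games. \emph{Indiana Univ. Math. J.} 38 (1989), 293--314.
\bibitem{Friedman} A.~Friedman. \emph{Partial Differential Equations of Parabolic Type.} Prentice-Hall, 1964.
\bibitem{GH} C.~E.~Guti\'errez and Q.~Huang. Partial $C^{2,\alpha}$ and $W^{2,VMO}$ regularity for nondifferentiable fully nonlinear elliptic equations and Isaacs equations. arXiv:2611.00137, 2026.
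\bibitem{IL} H.~Ishii and P.-L.~Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. \emph{J. Differential Equations} 83 (1990), 26--78.
\bibitem{Krylov80} N.~V.~Krylov. \emph{Controlled Diffusion Processes.} Springer, 1980.
\bibitem{Krylov82} N.~V.~Krylov. Boundedly inhomogeneous elliptic and parabolic equations. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 46 (1982), 487--523.
\bibitem{KS} K.~Kunisch and J.~Schr\"oder. Local regularity analysis for Hamilton--Jacobi--Isaacs equations arising from zero-sum two-player games. arXiv:2612.03915, 2026.
\bibitem{NTV} N.~Nadirashvili, V.~Tkachev and S.~Vl\u{a}du\c{t}. A non-classical solution to a Hessian equation from Cartan isoparametric cubic. \emph{Adv. Math.} 231 (2012), 1589--1597.
\bibitem{NV} N.~Nadirashvili and S.~Vl\u{a}du\c{t}. Nonclassical solutions of fully nonlinear elliptic equations. \emph{Geom. Funct. Anal.} 17 (2007), 1283--1296.
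\bibitem{Nirenberg} L.~Nirenberg. On nonlinear elliptic partial differential equations and H\"older continuity. \emph{Comm. Pure Appl. Math.} 6 (1953), 103--156.
\bibitem{PTZ} D.~Possama\"i, N.~Touzi and J.~Zhang. Zero-sum path-dependent stochastic differential games in weak formulation. \emph{Ann. Appl. Probab.} 30 (2020), 1415--1457.
\bibitem{Savin} O.~Savin. Small perturbation solutions for elliptic equations. \emph{Comm. Partial Differential Equations} 32 (2007), 557--578.
\bibitem{SW} J.~Streets and M.~Warren. Evans--Krylov estimates for a nonconvex Monge--Amp\`ere equation. \emph{Math. Ann.} 365 (2016).
\bibitem{Sun} J.~Sun. Two-person zero-sum stochastic linear-quadratic differential games. \emph{SIAM J. Control Optim.} 59 (2021), 1804--1829.
\bibitem{SLY} J.~Sun, X.~Li and J.~Yong. Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems. \emph{SIAM J. Control Optim.} 54 (2016), 2274--2308.
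\bibitem{SYZ} J.~Sun, J.~Yong and S.~Zhang. Linear quadratic stochastic two-person zero-sum differential games in an infinite horizon. \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 743--769.
\bibitem{Wang} Y.~Wang. A nested iterative algorithm for zero-sum linear-quadratic stochastic differential games in an infinite horizon. arXiv:2511.01538, 2025.
\bibitem{Yuan} Y.~Yuan. A Bernstein problem for special Lagrangian equations. \emph{Invent. Math.} 150 (2002), 117--125.
\end{thebibliography}

\end{document}
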